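# Parity and Control of Fat Tails in Thermal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-zone buildings whose thermal exchange rates fluctuate as independent white noises, and ask whether raising the gain of a local thermostat can fatten the tail of the temperature distribution. It can. For $q>1$, stronger local feedback preserves mean-$q$-power stability in every building if and only if $q$ is an even integer. The same dichotomy holds for convexity of the set of stabilizing gains. For every other $q>1$, any labeling of finitely many gain vectors as stable or unstable is realized by some building with only three fluctuating walls. The tail exponent varies little in these examples, and in no building can stronger local feedback lower it by more than two.

## I. Introduction

Linear systems with multiplicative and additive noise typically have algebraic stationary tails [2], with an exponent given by the zero of the moment Lyapunov exponent [3], [4]. Even moments are classically accessible through closed linear equations [5], [6]. In networks, fluctuating links are known to produce Lévy flights [7] and second-moment phase transitions [8].

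Chertkov [1] proposed to control such tails using the Mean-$q$-Power (M$q$P) stability criterion, with $q$ a free parameter. His estimate of the tail exponent, also used in [9], grows linearly with the feedback gains. One of his two applications is a multi-zone building, where the exponent is left implicit in a scale-invariant zero mode.

In this building heat exchange is reciprocal, all coefficient matrices are symmetric, and a local thermostat adds pure dissipation. We therefore ask: *does more local feedback always give a thinner tail?* Working with the white-noise thermal model of [1], we prove the following.

(1) For even $q$, the M$q$P-stabilizing gains form a convex set that is closed under increase of the gains. Hence stronger feedback cannot push the tail exponent down across a positive even integer. This part follows quickly from the classical moment equations. It leads to a two-sided estimate of the exponent, for weak enough noise, with constants independent of the size of the building.

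(2) For every other $q>1$, no such structure survives. On any finite set of gain vectors, the tail exponent of a suitable building equals $q$ plus a small multiple of an arbitrarily prescribed profile, to any prescribed accuracy in the profile. This is the main result. It rules out any exact general formula that is linear, monotone or concave in the gains.

(3) For such $q$, loss of M$q$P stability under a stronger thermostat already occurs with $\lfloor q/2\rfloor+6$ zones.

To our knowledge (2) and (3) are new. Other adverse effects of strengthening a network are reviewed in [10]. Network design under additive stable noise, where the input fixes the tail exponent, is studied in [11]. The closest analogue of our dichotomy is the Hardy–Littlewood majorant property of Fourier series, which holds for even exponents and fails otherwise [12], [13]. We use no result of that theory.

Section II sets up the model, and Section III treats even powers. Section IV analyzes three zones, couples them to a passive network, and assembles the examples. The main theorem is in Section IV-C.

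## II. Basic Dynamic Model

### A. Multi-zone building

A *building* has zones $i=1,\dots,d$ and walls $e$. Each zone has an outer wall, with vector $b_e=\mathbf e_i$. Some pairs of zones share an inner wall, with $b_e=\mathbf e_i-\mathbf e_j$. Each wall has a mean exchange rate $c_e>0$ and a noise intensity $D_e\ge0$. Deviations from the comfort temperature obey the Itô equation

$$d\theta=-(C+\Phi)\theta\,dt+\sum_e\sqrt{2D_e}\,b_e(b_e\cdot\theta)\,dB_e+\sqrt{2\kappa}\,dB .\tag{1}$$

Here $C=\sum_ec_eb_eb_e^T$, the matrix $\kappa$ is positive and diagonal, and all Brownian motions are independent. The matrix $\Phi=\operatorname{diag}(\phi)$ contains the local gains $\phi_i\ge0$. This is the process described by the multi-zone Kolmogorov–Fokker–Planck equation of [1].

The admissible matrices $C$ are exactly the symmetric matrices with nonpositive off-diagonal entries and positive row sums.

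### B. Tail exponent

The system is *M$q$P-stable* if $\sup_t\mathbb E|\theta(t)|^q<\infty$ when $\theta(0)=0$. Let $W(t,t')$ be the propagator of (1) without additive noise, with the Brownian motions extended to negative times. Define

$$\Lambda(q;\phi)=\lim_{t\to\infty}\frac1t\log\mathbb E\|W(t,0)\|^q,\qquad \alpha(\phi)=\sup\{q>0:\Lambda(q;\phi)<0\},$$

with $\sup\emptyset=0$. The limit exists by submultiplicativity. It is finite and convex in $q\ge0$, and vanishes at $q=0$. Thus, for $q>0$, we have $\Lambda(q)<0$ exactly when $q<\alpha$. If $0<\alpha<\infty$, then $\Lambda(\alpha)=0$ and $\Lambda>0$ beyond $\alpha$.

We recall the standard link with stability.

**Lemma 1.** *The system is M$q$P-stable if $\Lambda(q)<0$. It is not M$q$P-stable if $\Lambda(q)>0$, or if $\Lambda(q)=0$ and $q\ge2$.*

*Proof.* Given the wall noises, $\theta(t)$ is a centered Gaussian vector. Comparing its moments with the trace of its covariance and shifting time, we obtain

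$$\mathbb E|\theta(t)|^q\asymp\mathbb E\Big(\int_0^t\|W(0,-t')\|^2dt'\Big)^{q/2}.$$

Let $I_n$ be the integral over $[n,n+1]$. The factors in $W(0,-t')=W(0,-n)W(-n,-t')$ are independent. On this interval, the supremum norms of the second factor and its inverse have all moments. Hence

$$\mathbb EI_n^{q/2}\asymp\mathbb E\|W(n,0)\|^q .$$

The right side equals $e^{n\Lambda+o(n)}$ and is at least $e^{n\Lambda}$.

If $\Lambda<0$, sum over $n$ by Minkowski's inequality, or by subadditivity when $q<2$. If $\Lambda>0$, single terms diverge. If $\Lambda=0$ and $q\ge2$, use $(\sum I_n)^{q/2}\ge\sum I_n^{q/2}$. ∎

When $\alpha>0$, the same argument applies with $t=\infty$. A stationary law then exists, with finite moments below order $\alpha$ and infinite moments above it. Equivalently,

$$\liminf_{R\to\infty}\frac{-\log\mathbb P(|\theta|>R)}{\log R}=\alpha .$$

This is the sense in which $\alpha$ is the tail exponent.

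## III. Control of Steady State: Even Powers

### A. Monotonicity and convexity

**Theorem 1.** *Let $q$ be a positive even integer. In every building, $\Lambda(q;\phi)$ is convex in $\phi$ and nonincreasing in each $\phi_i$. The M$q$P-stabilizing gains form the convex set $\{\phi:\alpha(\phi)>q\}$, which is closed under increase of the gains. Consequently, $\phi'\ge\phi$ componentwise implies $\alpha(\phi')\ge\alpha(\phi)-2$.*

*Proof.* By Itô's formula, as in [5], the restriction of $\mathbb EW(t,0)^{\otimes q}$ to symmetric tensors is $e^{tP_q}$, where

$$P_q=-\sum_{i=1}^q(C+\Phi)^{(i)}+2\sum_eD_e\sum_{i<j}(b_eb_e^T)^{(i)}(b_eb_e^T)^{(j)}.\tag{2}$$

Superscripts indicate the tensor factor on which a matrix acts. The matrix $P_q$ is symmetric. If $\mu$ is its largest eigenvalue, then

$$e^{t\mu}\le\mathbb E\|W\|^q,\qquad \mathbb E\sum_{i,j}W_{ij}^q=\sum_{i,j}\langle\mathbf e_i^{\otimes q},e^{tP_q}\mathbf e_j^{\otimes q}\rangle\le d^2e^{t\mu}.$$

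Since $q$ is even, $\sum W_{ij}^q\asymp\|W\|^q$. Therefore $\Lambda(q)=\mu$.

Each Rayleigh quotient of $P_q$ is affine and nonincreasing in $\phi$, so their maximum is convex and nonincreasing. Lemma 1 identifies the stabilizing set. For the last claim, apply the result to every positive even integer below $\alpha(\phi)$. ∎

### B. Estimate of the multi-zone exponent

Suppose some $D_e$ is positive, and put

$$\bar\alpha(\phi)=\min_{|v|=1}\frac{v^T(C+\Phi)v}{\sum_eD_e(b_e\cdot v)^4},\qquad\gamma=\max_e\frac{|b_e|^2D_e}{c_e}.$$

**Corollary 1.** *One has $\alpha<\bar\alpha+3$. If $\gamma<1$, then also $\alpha\ge2+(1-\gamma)\bar\alpha$.*

*Proof.* The Rayleigh quotient of (2) at $v^{\otimes q}$ is

$$q\Big[-v^T(C+\Phi)v+(q-1)\sum_eD_e(b_e\cdot v)^4\Big].$$

So $\Lambda(q)\ge0$ for the smallest even $q\ge\bar\alpha+1$, which gives the upper bound.

For real $q\ge2$, apply the generator without additive noise to $|\theta|^q$. With $v=\theta/|\theta|$, the result is $q|\theta|^q$ times

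$$-v^T(C+\Phi)v+\sum_eD_e\big[|b_e|^2(b_e\cdot v)^2+(q-2)(b_e\cdot v)^4\big].$$

This is at most $-\big(1-\gamma-(q-2)/\bar\alpha\big)\,v^T(C+\Phi)v$. It is uniformly negative when $q<2+(1-\gamma)\bar\alpha$. ∎

For weak noise, the exponent thus follows the concave, nondecreasing function $\bar\alpha$. The next section shows that the exact exponent need have neither property.

## IV. Fat Tails: All Other Powers

Fix $q>1$. We first build three zones whose tail exponent is exactly $q$. We then show that their response to an attached network is a sum over relaxation modes. Unless $q$ is even, the weights of these modes take both signs. A passive network can select the modes that a thermostat sees.

### A. Three zones with fluctuating walls

Join three zones pairwise by walls with $D_e=2/3$. We call this the *core*. Let $n_0=(1,1,1)/\sqrt3$, and let $x=(x_1,x_2)$ be coordinates in an orthonormal basis $n_1,n_2$ of $n_0^\perp$. Take

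$$C_{\rm core}=(a-s)n_1n_1^T+(a+s)n_2n_2^T+\tfrac a2n_0n_0^T,\tag{3}$$

where $s$ is small and $a$ is chosen below.

The three wall vectors lie in $n_0^\perp$, have length $\sqrt2$, and can be oriented $120^\circ$ apart. Hence

$$\sum_e(b_e\cdot x)^2(b_e\cdot\xi)^2=\tfrac32\big(|x|^2|\xi|^2+2(x\cdot\xi)^2\big).$$

The wall noise acts only on $x$. Without additive noise, the generator of $x$ is

$$\mathcal L=|x|^2\Delta+2\sum_{i,j}x_ix_j\partial_i\partial_j-a\,x\cdot\nabla+s(x_1\partial_1-x_2\partial_2).$$

We use the usual angular reduction [4]. If $\omega$ is the polar angle, then $\mathcal L(|x|^pv(\omega))=|x|^pL_pv$, where

$$L_p=\partial_\omega^2+s(p\cos2\omega-\sin2\omega\,\partial_\omega)+p(3p-2-a).\tag{4}$$

This is the operator of Ince's equation [14]. It is self-adjoint for the inner product

$$(v,\tilde v)=\frac1{2\pi}\int_0^{2\pi}v\tilde v\rho\,d\omega,\qquad\rho=e^{(s/2)\cos2\omega}.$$

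Its top eigenvalue $\lambda(p)$ is simple. Simple eigenvalues and their spectral projections depend analytically on the parameters [15].

Choose $a=a(s)$ so that $\lambda(q)=0$. At $s=0$ we have $a=3q-2$ and $\lambda(p)=3p(p-q)$. For small $s$, therefore,

$$\lambda(q)=0,\qquad\lambda'(q)>0,\qquad\lambda(q-1)<0.\tag{5}$$

The matrix (3) is then admissible, because at $s=0$ its off-diagonal entries are $-a/6$ and its row sums are $a/2$.

Let $h>0$ solve $L_qh=0$, with $(h,h)=1$. It is even and $\pi$-periodic. Put $H(x)=|x|^qh(\omega)$. Then

$$\partial_1H=|x|^{q-1}g,\qquad g=qh\cos\omega-h'\sin\omega .$$

Both $g$ and $h\cos\omega$ lie in the closed span of $\chi_j=\cos(2j+1)\omega$, $j\ge0$. On this space, $L_{q-1}$ is a Sturm–Liouville operator on $[0,\pi/2]$ with Neumann and Dirichlet end conditions. It has an orthonormal eigenbasis

$$L_{q-1}\psi_j=-E_j\psi_j,\qquad0<E_0<E_1<\cdots,\qquad E_j\to\infty,$$

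where positivity follows from (5). Define the *weights*

$$w_j=(g,\psi_j)\,(\psi_j,h\cos\omega).$$

By Cauchy–Schwarz, $\sum_j|w_j|<\infty$.

**Lemma 2.** *For each fixed $n\ge0$, as $s\to0$,*

$$w_n=\frac q2\,\frac{(s/8)^{2n}}{((2n)!)^2}\prod_{i=1}^n(q^2-4i^2)+O(s^{2n+1}).\tag{6}$$

*Proof.* Write $L_p^-=L_p$ and $L_p^+=\rho L_p\rho^{-1}$. The latter is the adjoint of $L_p$ for Lebesgue measure. Apart from the scalar term in (4), $L_p^\pm$ maps $e^{\mathrm i\nu\omega}$ to

$$-\nu^2e^{\mathrm i\nu\omega}+\tfrac s2\big(p+1\pm(\nu+1)\big)e^{\mathrm i(\nu+2)\omega}+\tfrac s2\big(p+1\mp(\nu-1)\big)e^{\mathrm i(\nu-2)\omega}.\tag{7}$$

Thus each power of $s$ raises the frequency by at most two.

Let $h^-=h$ and $h^+=\rho h$. Both equal $1$ at $s=0$, and $L_q^\pm h^\pm=0$. The scalar term of $L_q^\pm$ is $O(s)$. By induction from (7), the Taylor coefficient of $h^\pm$ of order $s^j$ contains only frequencies up to $2j$. The coefficient of $e^{2\mathrm ij\omega}$ in $h^\pm$ is

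$$h_j^\pm=s^j\prod_{i=1}^j\frac{q+1\pm(2i-1)}{8i^2}+O(s^{j+1}).$$

Set $v^+=h^+\cos\omega$ and $v^-=g/q$. Their coefficients in the basis $\chi_j$ are

$$v_j^+=h_j^++h_{j+1}^+,\qquad v_j^-=\frac{(q-2j)h_j^-+(q+2j+2)h_{j+1}^-}{q}.$$

With $\beta_i^\pm=(q\pm2i)/2$, both take the form

$$v_j^\pm=\frac{s^j\beta_1^\pm\cdots\beta_j^\pm}{4^j(j!)^2}+O(s^{j+1}).$$

By (7), $L_{q-1}^\pm$ is tridiagonal in this basis, and its entry from $\chi_{j-1}$ to $\chi_j$ is $s\beta_j^\pm$. Drop its scalar term, which does not affect spectral projections. The $n$-th projection $\Pi_n^\pm$ is then the contour integral of the resolvent around $-(2n+1)^2$.

Expand the resolvent in powers of $s$. The $\chi_n$-coefficient of $\Pi_n^\pm v^\pm$ has no terms below order $s^n$. At order $s^n$, the only contributions start from the leading term of some $v_j^\pm$ and make $n-j$ raising steps. Their residues sum to

$$s^n\beta_1^\pm\cdots\beta_n^\pm\sum_{j=0}^n\frac1{4^j(j!)^2}\prod_{i=j}^{n-1}\frac1{(2i+1)^2-(2n+1)^2}.$$

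Since $(2i+1)^2-(2n+1)^2=-4(n-i)(n+i+1)$, this equals

$$\frac{s^n\beta_1^\pm\cdots\beta_n^\pm}{4^n(2n)!}\sum_{j=0}^n(-1)^{n-j}\binom nj\binom{n+j}n.\tag{8}$$

The last sum is $1$, being the $n$-th difference of a degree-$n$ polynomial with leading coefficient $1/n!$.

Finally,

$$\Pi_n^-v^-=q^{-1}(g,\psi_n)\psi_n,\qquad\Pi_n^+v^+=(h\cos\omega,\psi_n)\rho\psi_n,$$

and we may take $\psi_n=\sqrt2\chi_n+O(s)$. To leading order, $w_n$ is therefore $q/2$ times the product of the two expressions (8). This is (6). ∎

Formula (6) is the source of the dichotomy. For even $q$, the product vanishes before any factor becomes negative. For every other $q$, it never vanishes, and its sign alternates from $n=\lfloor q/2\rfloor$ onward.

### B. Coupling to a passive network

Fix $s$ satisfying (5). Attach variables $y$ that carry no multiplicative noise: add $\varepsilon\,u\cdot y$ to the drift of $x_1$, and let

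$$dy=(\varepsilon x_1u-M_\varepsilon y)\,dt .$$

Here $u$ is a fixed vector, and $M_\varepsilon$ tends to a symmetric positive definite matrix $M$ as $\varepsilon\to0$. Let $\Lambda_\varepsilon$ be the moment Lyapunov exponent of the coupled system.

**Lemma 3.** *As $\varepsilon\to0$,*

$$\Lambda_\varepsilon(q)=\varepsilon^2F+o(\varepsilon^2),\qquad F=\sum_{j\ge0}w_j\,u^T(M+E_j)^{-1}u.\tag{9}$$

*Moreover, $\Lambda_\varepsilon(p)\to\lambda(p)$ for all $p$ in a neighborhood of $q$.*

*Proof.* We use perturbed Lyapunov functions, a method going back to [16]. Substitute $y=\varepsilon z$, which does not change $\Lambda_\varepsilon$. The generator becomes

$$\mathcal A_\varepsilon=\mathcal A_0+\varepsilon^2(u\cdot z)\partial_1-((M_\varepsilon-M)z)\cdot\nabla_z,\qquad\mathcal A_0=\mathcal L+(x_1u-Mz)\cdot\nabla_z .$$

*Corrector.* Define the vector-valued function

$$\Gamma(x)=|x|^{q-1}\big[(M-L_{q-1})^{-1}(ug)\big](\omega).$$

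The inverse exists by (5), and $\Gamma$ is smooth for $x\ne0$. By construction,

$$\mathcal A_0(z\cdot\Gamma)=-(u\cdot z)\partial_1H+x_1u\cdot\Gamma .$$

Expanding $g$ in the $\psi_j$ shows that the angular part of $x_1u\cdot\Gamma$ has inner product $F$ with $h$. The Fredholm alternative gives a $q$-homogeneous function $H_1(x)$, smooth for $x\neq0$, with $\mathcal LH_1=FH-x_1u\cdot\Gamma$. Hence

$$\mathcal A_0(z\cdot\Gamma+H_1)+(u\cdot z)\partial_1H=FH.\tag{10}$$

*Cutoff.* The corrector need not be differentiable at $x=0$. Let $\zeta$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R\ge1$, set

$$Z=\zeta\Big(\frac{|z|}{R|x|}\Big)\,z\cdot\Gamma+H_1 .$$

This function is $q$-homogeneous and continuously differentiable everywhere.

With $Z$ in place of $z\cdot\Gamma+H_1$, identity (10) acquires an error supported in $|z|\ge R|x|$. The operators $\mathcal L$ and $Mz\cdot\nabla_z$ are built from $x_i\partial_{x_j}$ and $z_i\partial_{z_j}$, under which derivatives of the cutoff stay bounded uniformly in $R$. The remaining operator $x_1u\cdot\nabla_z$ contributes a factor $O(|x|/|z|)$. The error is therefore at most

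$$\mathrm{const}\,|z||x|^{q-1}\le\mathrm{const}\,R^{1-q}|z|^q,$$

with a constant independent of $R$. Given $\delta>0$, use $q>1$ to fix $R$ so that the error is at most $\delta|z|^q$.

*Upper and lower Lyapunov functions.* Since $M$ is positive definite, Young's inequality gives a positive multiple $Y$ of $|z|^q$ such that

$$\mathcal A_0Y\le KH-3|z|^q .$$

Neither $Y$ nor the constant $K$ depends on $\delta$. Put

$$V_\pm=H+\varepsilon^2(Z\pm\delta Y),\qquad\mu_\pm=\varepsilon^2\big(F\pm(K+1)\delta\big).$$

By homogeneity, uniformly in $(x,z)$,

$$(\mathcal A_\varepsilon-\mathcal A_0)(Z\pm\delta Y)=o(1)(H+|z|^q),\qquad V_\pm-H=O(\varepsilon^2)(H+|z|^q).$$

Combining these estimates gives, for small $\varepsilon$,

$$\pm(\mathcal A_\varepsilon V_\pm-\mu_\pm V_\pm)\le-\varepsilon^2\delta(H+2|z|^q)+o(\varepsilon^2)(H+|z|^q)\le0.\tag{11}$$

Dynkin's formula applies to $V_\pm$. For $Y$, it is the ordinary chain rule. For $H+\varepsilon^2Z$, first multiply by $1-\zeta(|x|/r)$ to obtain a smooth function. This changes the generator term by $O(r^q+|z|r^{q-1})$, which disappears as $r\to0$. Thus (11) yields

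$$\mathbb EV_+(t)\le e^{\mu_+t}V_+(0),\qquad\mathbb EV_-(t)\ge e^{\mu_-t}V_-(0).$$

Young's inequality also gives $|Z|\le K_\delta H+\delta Y/2$. For small $\varepsilon$, we then have $V_+\ge(H+\varepsilon^2\delta Y)/2$. So $V_+$ is comparable to $|x|^q+|z|^q$, and $\Lambda_\varepsilon(q)\le\mu_+$.

The function $V_-$ is bounded above by a multiple of $|x|^q+|z|^q$, and it is positive at $x=\mathbf e_1$, $z=0$. Hence $\Lambda_\varepsilon(q)\ge\mu_-$. Since $\delta$ is arbitrary, (9) follows.

*Nearby powers.* We used only $q>1$, $\lambda(q)=0$, $\lambda(q-1)<0$ and positivity of $M$. Subtract $(\lambda(p)/p)I$ from the whole drift matrix, which lowers $\Lambda_\varepsilon(p)$ by $\lambda(p)$. For $p$ near $q$, the shifted system satisfies these four conditions with $p$ in place of $q$. Therefore $\Lambda_\varepsilon(p)-\lambda(p)=O(\varepsilon^2)$. ∎

### C. General building: synthesis

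**Theorem 2.** *Let $q>1$ not be an even integer. Let $\mathcal F\subset[0,\infty)^k$ be finite, let $f:\mathcal F\to\mathbb R$ be arbitrary, and let $\delta>0$. There exist $\eta\in(0,\delta)$ and a connected building, with $k$ controlled zones and exactly three fluctuating walls, such that*

$$|\alpha(\phi)-q-\eta f(\phi)|\le\delta\eta\qquad\text{for every }\phi\in\mathcal F.\tag{12}$$

*Here $\phi$ lists the gains of the controlled zones, and all other gains are zero.*

*Proof.* The building consists of the core, a layer of relay zones, and the controlled zones.

*Step 1: controlled zones.* Choose a unit vector $v\in\mathbb R^k$ with positive entries such that the numbers $\sum_iv_i^2\phi_i$, $\phi\in\mathcal F$, are distinct. For $t>0$, the matrix $N=t\big((k+1)I-vv^T\big)$ is admissible. Define

$$G_\phi(E)=\big[(N+\Phi+E)^{-1}\big]_{11}.$$

As $t\to\infty$, the lowest eigenvalue of $N+\Phi$ is $tk+\sum_iv_i^2\phi_i+o(1)$, and its eigenvector tends to $v$. The other eigenvalues are $t(k+1)+O(1)$.

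Fix $t$ large. Each $G_\phi$ then has a pole shared by no other, so these rational functions are linearly independent.

*Step 2: alternating weights generate every profile.* Put $n=k|\mathcal F|$ and

$$J=\{\lfloor q/2\rfloor,\dots,\lfloor q/2\rfloor+n\}.$$

By Lemma 2, we can fix a small $s>0$ such that (5) holds, (3) is admissible, and the weights $w_j$, $j\in J$, are nonzero and alternate in sign.

We claim that the vectors $(w_jG_\phi(E_j))_{\phi\in\mathcal F}$, $j\in J$, generate $\mathbb R^{\mathcal F}$ as a convex cone. Otherwise they lie in a half-space, so some nonzero $(\nu_\phi)$ satisfies

$$w_j\sum_\phi\nu_\phi G_\phi(E_j)\ge0,\qquad j\in J .$$

Write $\sum_\phi\nu_\phi G_\phi(E)=U(E)/\prod_\phi\det(N+\Phi+E)$. The denominator is positive for $E\ge0$, and $\deg U<n$. Thus $U$ weakly alternates in sign at $n+1$ increasing points, while its $n$-th divided difference vanishes:

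$$\sum_{j\in J}\frac{U(E_j)}{\prod_{i\in J\setminus\{j\}}(E_j-E_i)}=0 .$$

All terms have the same weak sign, so all are zero. Hence $U\equiv0$, contradicting Step 1.

Consequently, there are $t_j\ge0$ with

$$\sum_{j\in J}t_jw_jG_\phi(E_j)=-\lambda'(q)f(\phi),\qquad\phi\in\mathcal F .$$

*Step 3: relays select the modes.* Finite sums

$$T(E)=\sum_l\frac{u_l}{m_l+E},\qquad m_l\ge1,\quad u_l\in\mathbb R,$$

are uniformly dense in the continuous functions on $[0,\infty)$ that vanish at infinity. Indeed, differentiation in $m$ shows that their closure contains every positive power of $(1+E)^{-1}$, and Weierstrass' theorem applies.

Approximate a function that equals $\sqrt{t_j}$ at $E_j$ for $j\in J$ and vanishes at all other $E_j$. Since $\sum|w_j|<\infty$ and each $G_\phi$ is bounded on $[0,\infty)$, we obtain $T$ such that

$$F_1(\phi):=\sum_{j\ge0}w_jT(E_j)^2G_\phi(E_j)\quad\text{satisfies}\quad\Big|\frac{F_1(\phi)}{\lambda'(q)}+f(\phi)\Big|\le\frac\delta3.\tag{13}$$

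*Step 4: the building.* Introduce one relay zone for each $l$, and fix $u_*>\sqrt3\max_l|u_l|$. Define a symmetric matrix $C$ as follows:

- Its diagonal blocks are $C_{\rm core}$, $\operatorname{diag}(m_l)$ and $N$.
- The column joining relay $l$ to the core is $-\varepsilon(u_ln_1+u_*n_0)$.
- The entry joining each relay to the first controlled zone is $-\tau$.
- All remaining entries are zero.

The core–relay entries are negative, whatever the signs of the $u_l$. For small $\varepsilon,\tau>0$, all row sums are positive. Thus $C$ defines a connected building. Only the three inner walls of the core fluctuate.

Apply Lemma 3, with $y$ consisting of the $n_0$-component of the core, the relays and the controlled zones. The coupling vector is $u=(0,(u_l),0)$. We have $M_\varepsilon=M+O(\varepsilon)$, where

$$M=\Big(\frac a2\Big)\oplus\begin{pmatrix}\operatorname{diag}(m_l)&-\tau\mathbf 1\mathbf e_1^T\\-\tau\mathbf e_1\mathbf 1^T&N+\Phi\end{pmatrix}$$

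is positive definite for small $\tau$. The Schur complement formula gives, uniformly in $E\ge0$,

$$u^T(M+E)^{-1}u=\sum_l\frac{u_l^2}{m_l+E}+\tau^2T(E)^2G_\phi(E)+O(\tau^4).$$

The coefficient in (9) is therefore $F_0+\tau^2F_1(\phi)+O(\tau^4)$, where $F_0$ is independent of $\phi$ and $\tau$.

Replace $C$ by $C+\varepsilon^2(F_0/q)I$, which is still admissible for small $\varepsilon$. This subtracts $\varepsilon^2pF_0/q$ from $\Lambda_\varepsilon(p)$, so now

$$\Lambda_\varepsilon(q;\phi)=\varepsilon^2\tau^2\big(F_1(\phi)+O(\tau^2)\big)+o(\varepsilon^2).$$

*Step 5: the tail exponent.* Fix $\tau$. The convex functions $\Lambda_\varepsilon(\cdot\,;\phi)$ converge to $\lambda$ near $q$. By (5), their zeros $\alpha(\phi)$ tend to $q$.

For small fixed $r>0$, the chord slope between $q$ and $\alpha(\phi)$ eventually lies between the chord slopes on $[q-2r,q-r]$ and $[q+r,q+2r]$. Letting $\varepsilon\to0$ and then $r\to0$ shows that it tends to $\lambda'(q)$. Hence

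$$\alpha(\phi)=q-\varepsilon^2\tau^2\,\frac{F_1(\phi)+O(\tau^2)}{\lambda'(q)}+o(\varepsilon^2).$$

Choose first $\tau$ and then $\varepsilon$ small. By (13), we obtain (12) with $\eta=\varepsilon^2\tau^2$. ∎

**Corollary 2.** *For $q>1$, the following are equivalent:*

1. *$q$ is an even integer.*
2. *In every building, increasing the local gains preserves M$q$P stability.*
3. *In every building, the M$q$P-stabilizing local gains form a convex set.*

*If $q$ is not an even integer, every labeling of a finite subset of $[0,\infty)^k$ as M$q$P-stable or unstable occurs in some building. That building has a stationary state at all the labeled gains.*

*Proof.* Theorem 1 covers even $q$. Otherwise apply Theorem 2 with $\delta=1/2$, taking $f=1$ at the gains labeled stable and $f=-1$ at the others. This gives $\alpha>q$ and $0<\alpha<q$, respectively, so Lemma 1 realizes the labeling. The pattern stable, unstable, stable at the scalar gains $0,1,2$ violates both statements 2 and 3. ∎

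Two remarks clarify the scope. First, raising all gains by the same amount $t$ subtracts $qt$ from $\Lambda(q)$. The effect therefore cannot occur for a single zone, or for the swimmers of [1], [9] with their scalar gain.

Second, the dichotomy does not depend on the Itô convention. The Stratonovich model with rates $c_e$ is the Itô model with rates $c_e-|b_e|^2D_e$. Our examples are thus also Stratonovich buildings, and the proof of Theorem 1 does not use the signs of the rates.

### D. A small building with one thermostat

**Proposition 1.** *Let $q>1$ not be an even integer, and let $0\le\phi<\phi'$. There is a building with $\lfloor q/2\rfloor+6$ zones and one thermostat such that $0<\alpha(\phi')<q<\alpha(\phi)$.*

*Proof.* Put $n=\lfloor q/2\rfloor+1$. By (6), $w_n$ is negative and of exact order $s^{2n}$. Take $k=1$, $N=1$ and

$$T(E)=\frac{\prod_{j=0}^{n-1}(E-E_j)}{\prod_{l=1}^{n+1}(E+l)}.$$

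Partial fractions realize $T$ with $n+1$ relays, giving $n+5$ zones in total. This filter removes the first $n$ modes, so

$$F_1(\phi')-F_1(\phi)=\sum_{j\ge n}w_jT(E_j)^2\Big(\frac1{1+\phi'+E_j}-\frac1{1+\phi+E_j}\Big).\tag{14}$$

As $s\to0$, each $E_j$ tends to $(2j+1)^2+3(q-1)$. The term $j=n$ is therefore positive and of exact order $s^{2n}$. Also, $T$ stays uniformly bounded on $[0,\infty)$.

To bound the other terms, use the notation of Lemma 2 and put $Q^\pm(s)=I-\sum_{j\le n}\Pi_j^\pm$. By (7), the Taylor coefficients of $Q^\pm(s)v^\pm$ through order $s^n$ lie in the span of $\chi_0,\dots,\chi_n$. This span is annihilated by $Q^\pm(0)$. Since $Q^\pm(s)$ is a projection and equals $Q^\pm(0)+O(s)$,

$$\|Q^\pm(s)v^\pm\|\le O(s^{n+1})+O(s)\,\|Q^\pm(s)v^\pm\| .$$

Both norms are thus $O(s^{n+1})$. Cauchy–Schwarz gives $\sum_{j>n}|w_j|=O(s^{2n+2})$.

Hence (14) is positive for small $s$. Repeat Steps 4 and 5, replacing $F_0$ in the diagonal shift by $F_0+\tau^2\big(F_1(\phi)+F_1(\phi')\big)/2$. The two exponents then lie close to $q$, with $\alpha(\phi')<q<\alpha(\phi)$. ∎

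For example, there is a seven-zone building whose stationary third absolute moment is finite with the thermostat off and infinite with it on. By Theorem 1, switching the thermostat on does not increase the Lyapunov exponent of any even moment.

## Conclusions and Path Forward

In the white-noise thermal model with local feedback, the choice of $q>1$ determines the structure of the M$q$P design problem. For even $q$, stability is the linear matrix inequality $P_q(\phi)\prec0$, and excess gain never destroys it. For any other $q$, stability at finitely many gains implies nothing, by itself, about a further gain. A specification can be protected against all increases of the gains by rounding $q$ up to an even integer.

Our examples depend on $q$ and are perturbative. The largest possible loss of tail exponent under stronger local feedback is positive and at most two, but we have not determined it. We have also not treated $0<q\le1$, where the cutoff in Lemma 3 fails, or decided whether fewer than three fluctuating walls suffice.
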